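\documentclass{amsart}
\title{A war-like card game with several suits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage}
\renewcommand{\phi}{\varphi}
\newcommand{\strong}[1]{\textbf{#1}}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{cornertheorem}{Corner Theorem}
\newtheorem*{mainlemma}{Main Lemma}
\newtheorem*{euclidlemma}{Euclid Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{problem*}{Problem}

\begin{document}

\begin{abstract}
In the card game Peer Pressure, two players simultaneously play a card; the winning card is discarded and the losing card changes hands. Alexeev and Tsimerman proved that for a large, totally ordered, randomly dealt deck, a winning strategy appears when the ratio of the hand sizes passes the golden ratio. We ask what replaces the golden ratio if the deck has suits, and battles between different suits are decided by fair coins, tossed either during play or publicly in advance.

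For a fixed number of suits in fixed positive proportions $p$, the threshold is $1/f(p)$, where $f$ is computed by a multidimensional Euclidean algorithm. For two, three and four equal suits it is about $2.459$, $3.308$ and $4.195$. With at least two suits, $f$ is a strictly convex function of $p$ with a dense set of corners, and the game detects them: at the threshold itself, with cards dealt independently and coins tossed during play, the limiting probability that the favored player has a winning strategy exceeds $1/2$ at the corners and equals $1/2$ elsewhere.
\end{abstract}
\maketitle

\section*{Introduction}

In ``Peer Pressure'', a deck of $n$ cards is divided face up between Alice and Bob. A battle consists of each player choosing a card at the same moment. The winning card leaves the game, and its owner takes the losing card in exchange. A player whose hand is empty has lost. A \emph{winning strategy} is one that wins with probability one whatever the opponent does. Answering a question in Winkler's book~\cite{Winkler}, Alexeev and Tsimerman~\cite{AT} showed that when a totally ordered deck is dealt at random in the ratio $r:1$, the threshold for Alice to have a winning strategy is $r=\phi=\frac{1+\sqrt5}{2}$.

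Their strategy for Alice works because a card that she surrenders is harmless against all of her higher cards. What if the deck has suits, so that a surrendered heart is still a threat to her spades? Suppose there are $k$ suits. Within a suit the ranks are distinct and the higher card wins. For battles between suits we consider two rules. In the \emph{coin game}, a fair coin is tossed after the two cards are shown. In the \emph{table game}, an independent fair coin is tossed before the deal for every pair of cards of different suits, and the results are posted for both players to see.

Let Alice have $m_i$ cards in suit $i$, write $m=(m_1,\dots,m_k)$, and let Bob have $b$ cards in all. If $m_i>b$, Alice can play through suit $i$ from the bottom up. At worst this costs her $b$ cards, and it costs Bob at least $m_i-b$ cards or else the game. This suggests an algorithm, in which $e_i$ denotes the $i$th unit vector.

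\begin{definition*}
Let $m\ge0$ be a nonzero real vector and $b$ a real number. The \emph{suit algorithm} repeats the following step as long as $0<b<\max_j m_j$: choose a longest suit $i$, and replace
\[
(m;\,b)\quad\text{by}\quad(m-be_i;\ 2b-m_i).
\]
We will see that it runs forever for exactly one value of $b$, which we call $f(m)$.
\end{definition*}

With one suit, $f(m)=m/\phi$. With two, the run $(5,5;4)\to(1,5;3)\to(1,2;1)\to(1,1;0)$ shows how five hearts and five spades defeat any four cards.

Alice has many other options, such as switching suits in the middle of a pass. The next lemma shows that in the coin game she needs only one of them: her first pass may start partway up a suit of her choice. A \emph{cut} is a pair $(i,t)$ of a suit and a rank, and a card is \emph{under} the cut if it has suit $i$ and rank less than $t$. Given a cut, let $A$ count Alice's cards of suit $i$ that are not under it, and let $B$ count Bob's cards \emph{of all suits} that are not under it.

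\begin{mainlemma}
Suppose both hands are nonempty.
\begin{itemize}
\item If $b<f(m)$, then Alice has a winning strategy, however battles between suits are decided.
\item In the coin game, Alice has a winning strategy if and only if some cut $(i,t)$ satisfies $A>B$ and $b-A+B<f(m-Be_i)$.
\end{itemize}
\end{mainlemma}

Now fix positive numbers $p=(p_1,\dots,p_k)$ with sum one, and fix $r\ge1$. Let suit $i$ have $p_in+O(1)$ cards, and deal each card independently, to Alice with probability $r/(1+r)$ and otherwise to Bob. As in~\cite{AT}, \emph{generically} means with probability $1-o(1)$ as $n\to\infty$. We call $p$ a \emph{corner} if $f$ is not differentiable there.

\begin{maintheorem}
Let $\rho=1/f(p)$.
\begin{itemize}
\item In both the coin game and the table game, generically Alice has a winning strategy if $r>\rho$, and generically neither player has one if $r<\rho$.
\item In the coin game with $k\ge2$ and $r=\rho$, the probability that Alice has a winning strategy converges. The limit lies strictly between $1/2$ and $1$ if $p$ is a corner, and equals $1/2$ otherwise.
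\end{itemize}
\end{maintheorem}

Writing $\rho_k$ for the threshold with $k$ equal suits, we find
\[
\rho_1=\phi,\qquad \rho_2\approx2.459,\qquad \rho_3\approx3.308,\qquad \rho_4\approx4.195,\qquad \rho_k=k+\Theta(k2^{-k}).
\]
Moreover, any hand of more than $\rho_kb$ cards defeats any hand of $b$ cards. In an ordinary deck, for instance, any $42$ cards defeat the other $10$.

The golden ratio arises because the one-suit algorithm reproduces its input on a smaller scale. With several suits in rational proportions there is no such periodicity, and the dependence on the proportions is far from smooth.

\begin{cornertheorem}
Let $k\ge2$, and regard $f$ as a function on the open simplex of proportions.
\begin{itemize}
\item The function $f$ is strictly convex. Its corners are dense and include the point of equal proportions.
\item If $k=2$, the right derivative of $x\mapsto f(x,1-x)$ increases only by jumps.
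\item If $p$ is rational, then $f(p)$ is irrational, and the sequence of suits chosen by the algorithm from $(p;f(p))$ is not eventually periodic, however ties are broken.
\end{itemize}
\end{cornertheorem}

A convex function is differentiable almost everywhere. So the limiting probability at the threshold is $1/2$ for almost every $p$, and yet is larger on a dense set.

The case $k=1$ of the first parts of the Main Lemma and Main Theorem is due to Alexeev and Tsimerman, as is the idea of drawing out Bob's cards with low ones. We know of no earlier work on the game with suits. The suit algorithm resembles subtractive continued fraction algorithms such as Brun's~\cite{Schweiger}, and Bob's reply within a suit will be the greedy rule of patience sorting~\cite{AD}.

\section*{Proofs}

To show that Bob can resist every strategy, we need a description of $f$ by linear inequalities. Let $\Delta$ be the set of vectors $w\ge0$ with $w_1+\dots+w_k\le1$, and define $T_i\colon\Delta\to\Delta$ by
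\[
T_iw=\frac{w+e_i}{2+w_i}.
\]
These maps are dual to the steps of the algorithm: for all real $m$ and $b$,
\begin{equation}\label{dual}
(2b-m_i)-w\cdot(m-be_i)=(2+w_i)\,(b-T_iw\cdot m).
\end{equation}

Every column of the Jacobian of $T_i$ has $\ell^1$ norm at most $1/(2+w_i)\le1/2$. Hence for every infinite sequence of suits $\sigma$, the nested sets $T_{\sigma_1}\cdots T_{\sigma_s}\Delta$ shrink to a point $w(\sigma)$. Let $W$ be the set of these points, that is, the attractor in the sense of Hutchinson~\cite{Hutchinson}. It is compact, it is invariant under permuting coordinates, and $W=\bigcup_iT_iW$.

We record two facts about $W$. First, all coordinates of its points are at most $2/3$, so for $w\in W$ the $i$th coordinate of $T_iw$ is strictly the largest. As each $T_i$ is injective, $w(\sigma)$ determines $\sigma$. Thus $W$ is homeomorphic to the space of sequences, and is totally disconnected.

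Second, the largest coordinate sum $\theta$ on $W$ is less than one. Indeed, $T_iw$ has sum one only if $w$ has sum one and $w_i=0$, while every suit that occurs in a sequence receives positive weight. So if $w(\sigma)$ had sum one, no suit could occur twice in $\sigma$.

From now on we put
\[
f(m)=\max_{w\in W}w\cdot m,
\]
and the next lemma shows that this agrees with the earlier definition. This function is convex, symmetric, homogeneous and nondecreasing. Since $T_i$ fixes $e_i/\phi$, for $m\ge0$ we have
\begin{equation}\label{bounds}
\phi^{-1}\max_jm_j\le f(m)\le\theta\max_jm_j.
\end{equation}
Let $W(m)$ be the set of maximizers. As for any support function, the derivative of $f$ at $m$ in the direction $\xi$ is $\max_{w\in W(m)}w\cdot\xi$. In particular, $p$ is a corner exactly when $W(p)$ has more than one point.

\begin{euclidlemma}
Let $m\ge0$ be nonzero.
\begin{itemize}
\item Each step of the suit algorithm multiplies $b-f(m)$ by a factor between $2$ and $3$. The algorithm stops with $b\le0$ if initially $b<f(m)$, stops with $b\ge\max_jm_j$ if initially $b>f(m)$, and runs forever if $b=f(m)$.
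\item We have $w(\sigma)\in W(m)$ if and only if $\sigma$ is the sequence of suits chosen in some run from $(m;f(m))$.
\end{itemize}
\end{euclidlemma}

\begin{proof}
If $w(\sigma)\in W(m)$, then $\sigma_1$ is a longest suit, since otherwise exchanging its coordinate with that of a longest suit would increase $w(\sigma)\cdot m$. By symmetry, every longest suit $i$ arises in this way, so
\begin{equation}\label{longest}
f(m)=\max_{w\in W}T_iw\cdot m\qquad\text{whenever $i$ is a longest suit.}
\end{equation}
Minimizing both sides of \eqref{dual} over $W$ gives the claim about one step. While the algorithm runs, $m$ stays nonzero and $b-f(m)$ stays bounded. The rest of the first part follows, because $0<f(m)<\max_jm_j$.

For the second part, take $b=f(m)$ and a longest suit $i$. By \eqref{dual}, $T_iw\in W(m)$ if and only if $w\in W(m-be_i)$. Iterating shows that every maximizer describes a run. Conversely, if $\sigma$ describes a run, then $W(m)$ meets $T_{\sigma_1}\cdots T_{\sigma_s}\Delta$ for every $s$. Being closed, it contains $w(\sigma)$.
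\end{proof}

One step divides $(e_i;1/\phi)$ by $\phi^2$, so $f(e_i)=1/\phi$. Thus $w_i\le1/\phi$ throughout $W$. Also, the first $k$ steps from $(1,\dots,1;1-d)$, with $d=1-\theta$, lead to $(d,2d,\dots,2^{k-1}d;\,1-2^kd)$. Therefore
\[
\rho_k=\frac k\theta=k+\frac{k}{2^k-1+f(1,2,\dots,2^{k-1})}.
\]
With \eqref{bounds}, this gives the asymptotics in the introduction. The numerical values come from running the algorithm at both ends of the intervals $1.356<f(1,2)<1.358$, $2.743<f(1,2,4)<2.744$ and $5.492<f(1,2,4,8)<5.494$. Finally, convexity and symmetry give $f(m)\ge(m_1+\dots+m_k)/\rho_k$, so the claim about hands of more than $\rho_kb$ cards follows from the Main Lemma.

\begin{mainlemma}[redux]
Suppose both hands are nonempty. If $b<f(m)$, then Alice has a winning strategy, however battles between suits are decided. In the coin game, she has one if and only if some cut $(i,t)$ satisfies $A>B$ and $b-A+B<f(m-Be_i)$.
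\end{mainlemma}

\begin{proof}
\strong{Alice plays through a suit.} Take a cut with $A>B$, and let Alice play the $A$ cards in increasing order. Bob can play each of the $B$ cards at most once during this pass. Every other card he plays is under the cut or was captured earlier in the pass, so it is a lower card of suit $i$. Such a battle lowers $b$ by one and leaves $m$ unchanged. Any other battle lowers $m_i$ by at most one, lowers no other $m_j$, and does not raise $b$. Thus Alice does not run out of cards, and unless she has already won, the pass ends in a position with
\[
m'\ge m-Be_i,\qquad b'\le b-A+B.
\]

If $0<b<f(m)$, use the cut at the bottom of a longest suit, where $A=m_i>b=B$. Then $b'<b$, and the Euclid Lemma gives $b'\le2b-m_i<f(m-be_i)\le f(m')$. So Alice wins by induction on $b$. A cut as in the statement also leads to $b'<f(m')$, and so to a win.

\strong{Safe positions.} Define the \emph{slack} of a cut $(i,t)$ with respect to $w\in W$ by
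\[
S_w(i,t)=(b-A+B)-w\cdot(m-Be_i)=(b-w\cdot m)-A+(1+w_i)B.
\]
If Alice and Bob have $a_<$ and $b_<$ cards under the cut, then \eqref{dual} gives
\begin{equation}\label{under}
S_w(i,t)=(2+w_i)(b-T_iw\cdot m)+a_<-(1+w_i)\,b_<.
\end{equation}
Call a position \emph{safe} if every slack is nonnegative. Applying \eqref{under} at the bottom of each suit shows that a safe position has $b\ge f(m)$. In particular, Bob has cards if Alice does.

Suppose that no cut is as in the statement. Then the cuts with $A>B$ have nonnegative slacks. Also $b\ge f(m)$: this follows from \eqref{bounds} if $b\ge\max_jm_j$, and otherwise from \eqref{longest} and \eqref{under} at the bottom of a longest suit. Hence the cuts with $A\le B$ have nonnegative slacks too, and the position is safe.

We show that whichever card Alice plays in a safe position, some reply and some result of the coin keep the position safe. The game is finite, so this line of play ends in her defeat. If Bob plays uniformly at random, it occurs with positive probability, so she has no winning strategy.

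Let Alice play the card $x$ of suit $i$; we also write $x$ for its rank. We will use the following observation about the position before the battle:
\begin{equation}\label{spare}
\text{if $t>x$ and Bob has no card of suit $i$ with rank in $(x,t)$, then $S_w(i,t)\ge1$.}
\end{equation}
Indeed, moving the cut from $x$ up to $t$ lowers $A$ by at least one and does not change $B$.

\strong{Bob can win the battle.} Suppose Bob has a higher card of suit $i$ or a card of another suit. Let $y$ be his lowest card above $x$ in suit $i$ if there is one, and any card of another suit otherwise. He plays $y$ and wins. Then $b$ is unchanged and $b-w\cdot m$ rises by $w_i$.

At a cut in another suit, or a cut $(i,t)$ with $t\le x$, Bob's new card $x$ counts toward $B$. So $B$ does not fall and $A$ does not rise. At a cut $(i,t)$ with $t>x$, the number $A$ is unchanged, and so is $B$ if $y$ is under the cut. If $y$ is not under it, then $B$ falls by one and the slack changes by $w_i-(1+w_i)=-1$. In that case \eqref{spare} applies, by the choice of $y$. The position remains safe.

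\strong{Bob must lose the battle.} Otherwise all of Bob's cards are under the cut $(i,x)$. There $B=0$ and $A\ge1$, so safety gives $b-1\ge f(m)$. Bob plays his lowest card $y$. Then $m$ is unchanged and $b$ falls by one.

At a cut $(i,t)$ with $t>x$, the slack falls by one, and \eqref{spare} applies. At a cut $(i,t)$ with $y<t\le x$, the number $A$ falls by one and $B$ is unchanged, so the slack is unchanged. At every remaining cut $(j,t)$, Bob has no card under the cut. By \eqref{under}, the new slack is at least $(2+w_j)(b-1-T_jw\cdot m)$, which is nonnegative because $T_jw\in W$. Again the position remains safe.
\end{proof}

We turn to random deals. The table game needs an additional idea, because there Bob cannot hope for a lucky toss.

\begin{maintheorem}[redux]
Let $\rho=1/f(p)$. In both games, generically Alice has a winning strategy if $r>\rho$, and generically neither player has one if $r<\rho$. In the coin game with $k\ge2$ and $r=\rho$, the probability that Alice has one tends to a limit in $(1/2,1)$ if $p$ is a corner, and to $1/2$ otherwise.
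\end{maintheorem}

\begin{proof}
Put $\alpha=r/(1+r)$ and $\beta=1/(1+r)$. By Hoeffding's inequality and a union bound, generically Alice's share of every interval of ranks in every suit is within $n^{2/3}$ of its mean. In particular,
\[
b-f(m)=\beta(1-r/\rho)\,n+o(n).
\]
If $r>\rho$, Alice wins by the Main Lemma.

\strong{Below the threshold in the coin game.} Let $r<\rho$. Consider a cut with a fraction $1-\tau$ of suit $i$ under it. Uniformly over cuts, $A=\tau m_i+o(n)$ and $B\ge\tau b-o(n)$. Hence
\[
S_w(i,t)\ge(1-\tau)(b-w\cdot m)+\tau(2+w_i)(b-T_iw\cdot m)-o(n)\ge b-f(m)-o(n).
\]
So the position is generically safe, and it remains safe if Bob sets aside any $o(n)$ cards. Thus Alice generically has no winning strategy.

\strong{Below the threshold in the table game.} Let $h=\lceil n^{3/4}\rceil$ and $K=\lceil3\log_2n\rceil$. Without looking at the table, Bob sets aside two disjoint sets of $h$ cards in each suit $j$, a \emph{reserve} $R_j$ and an \emph{emergency stock} $E_j$. The rest is his \emph{working hand}. Generically the position formed by Alice's hand and the working hand is safe, and the table has the following properties for every $j$.
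\begin{enumerate}
\item[(a)] Every card outside suit $j$ loses to at least $h/3$ cards of $E_j$.
\item[(b)] There are no $K$ cards outside suit $j$ that all beat the same $K$ cards of suit $j$.
\end{enumerate}
Here (a) follows from Hoeffding's inequality, and (b) fails with probability at most $n^{2K}2^{-K^2}\le n^{-K}$.

Bob uses the replies from the Main Lemma with his working hand, except when they tell him to beat $x$ with a card $y$ of a different suit $j$. If some card of $R_j$ beats $x$, he plays that card instead, moves $y$ into $R_j$, and puts $x$ in his working hand. The working hand then changes exactly as prescribed, and $R_j$ still consists of $h$ cards of suit $j$. If no card of $R_j$ beats $x$, there is an \emph{emergency}. Bob beats $x$ with a card of $E_j$ and never plays $x$ again. His working hand is unchanged and Alice has lost a card, so no slack falls.

It remains to check that $E_j$ always contains a suitable card. During any $h-K$ consecutive battles, at least $K$ cards stay in $R_j$ throughout. Every card that causes an emergency for $R_j$ in that period beats all of them, and no card causes two emergencies. By (b), there are fewer than $K$ such emergencies in the period. The game has fewer than $n$ battles, so $E_j$ is called on at most $K\lceil n/(h-K)\rceil=o(h)$ times, and (a) suffices. So Alice generically has no winning strategy.

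Neither of the last two arguments used $r\ge1$. Since $1/r\le1<\rho$, they also apply with the players exchanged.

\strong{At the threshold.} Let $k\ge2$ and $r=\rho$, and consider the coin game. The coordinates of a point of $W$ are at most $1/\phi$, and they cannot all equal $1/\phi$ because their sum is less than one. Hence $f(p)<1/\phi$, which means that $\alpha>\phi\beta$.

As a cut moves up a suit, $a_<-\phi b_<$ is therefore a random walk with positive drift. Let $-D_n$ be its minimum over all cuts in all suits. Then $D_n$ is nonnegative and bounded in probability. If $b-f(m)\ge D_n$, the position is safe by \eqref{under}, since $1+w_i\le\phi$. If $b-f(m)<0$, Alice wins.

By the central limit theorem, $(m-\alpha np)/\sqrt n$ converges in distribution to a vector $\xi$ of independent centered normal variables with variances $\alpha\beta p_i$. Let $\mathbf1=(1,\dots,1)$. We have $b=n-\mathbf1\cdot m$ and $\alpha f(p)=\beta$. Since $f$ is Lipschitz, its difference quotients converge locally uniformly to its directional derivative, and so
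\[
\frac{f(m)-b}{\sqrt n}\ \longrightarrow\ G=\max_{w\in W(p)}(w+\mathbf1)\cdot\xi
\]
in distribution. As a function of $\xi$, the maximum is strictly increasing in the direction $\mathbf1$, so $\Pr(G=0)=0$. Thus the probability that Alice has a winning strategy tends to $\Pr(G>0)$.

If $W(p)$ is a single point, this is $1/2$. Otherwise two of the vectors $w+\mathbf1$ are distinct. They have the same positive inner product with $p$, so they are not parallel, and the union of the two half-spaces they define has probability greater than $1/2$. Finally, $\Pr(G>0)<1$, because $G<0$ when all coordinates of $\xi$ are negative.
\end{proof}

It remains to study the shape of $f$.

\begin{cornertheorem}[redux]
Let $k\ge2$. On the open simplex, $f$ is strictly convex, and its corners are dense and include the point of equal proportions. If $k=2$, the right derivative of $f(x,1-x)$ increases only by jumps. If $p$ is rational, then $f(p)$ is irrational and no run from $(p;f(p))$ has an eventually periodic sequence of suits.
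\end{cornertheorem}

\begin{proof}
In a run from $(m;f(m))$ with $m$ positive, all $k+1$ coordinates stay positive. By \eqref{bounds}, each step removes at least a fixed fraction of $m_1+\dots+m_k$. So the coordinates tend to zero, and every suit is chosen infinitely often.

\strong{Positive vectors with a common maximizer are proportional.} Suppose $w(\sigma)$ is a maximizer for both $m$ and $\tilde m$, and hence for $m+\tilde m$. By the Euclid Lemma, $\sigma$ describes an infinite run for each of the three vectors, and the third run is the sum of the first two. Let $z_s\in(0,1)^{k+1}$ be the coordinatewise ratio of the first run to the third after $s$ steps. We must show that all coordinates of $z_0$ are equal.

In any such run, a step in suit $i$ from $(m;b)$ to $(m';b')$ satisfies
\[
m_i=2m_i'+b',\qquad b=m_i'+b',\qquad 1-\theta\le m_i'/b'\le\phi,
\]
where the inequalities come from \eqref{bounds} and $b'<m_i$. So $z_{s-1}$ is obtained from $z_s$ by replacing coordinate $\sigma_s$ and the last coordinate with two weighted averages of the pair. All four weights are at least some $c>0$ depending only on $k$.

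We now use a standard argument for repeated averaging (compare~\cite{Lorenz}). Let $\delta_s=\max z_s-\min z_s$. Given $N$, choose $N'>N$ so that the steps between them form two consecutive stretches, each containing every suit. Mark a largest coordinate of $z_{N'}$ and go backward in time. Whenever a marked coordinate is averaged with an unmarked one, mark that one too. All coordinates stay between $\min z_{N'}$ and $\max z_{N'}$, and after $j$ new marks, every marked coordinate is at least $\min z_{N'}+c^j\delta_{N'}$. The last coordinate is marked after one stretch, and all coordinates are marked after both. Hence $\delta_N\le(1-c^k)\delta_{N'}$. Iterating and using $\delta_s\le1$ gives $\delta_0=0$.

\strong{Strict convexity and corners.} If $f(m+\tilde m)=f(m)+f(\tilde m)$, then a maximizer for the sum is a maximizer for both terms. So $f$ is strictly convex on the open simplex. On a segment without corners, the unique maximizer would depend continuously on $p$, by compactness. It would then be constant, because $W$ is totally disconnected, and this contradicts the previous step. At equal proportions, $W(p)$ is invariant under permutations and each of its points has a unique largest coordinate, so it has at least $k$ points.

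\strong{Two suits.} The $2^s$ sets $T_{\sigma_1}\cdots T_{\sigma_s}\Delta$ cover $W$. For $s\ge1$, each lies in the convex region $w_{\sigma_1}\ge1/2$. There $T_{\sigma_1}$ multiplies $\ell^1$ distances by at most $2/5$, and the other map multiplies them by at most $1/2$. So the sum of the diameters is $O((9/10)^s)$, and $\{w_1-w_2:w\in W\}$ has measure zero. The one-sided derivatives of $f(x,1-x)$ lie in this set. Between any two of their values, almost every number is therefore skipped by a jump, and the jumps account for the whole increase.

\strong{Rational proportions.} Rescale $p$ to an integer vector $m^0$ whose entries have greatest common divisor one. Let $v_s=(m^s;b_s)$ be a run from $b_0=f(m^0)$, with suits $\sigma$. The numbers $b_s$ are positive and strictly decreasing, and they lie in $L=\mathbb Z+\mathbb Zb_0$. So $b_0$ is irrational.

Let $w^s=w(\sigma_{s+1}\sigma_{s+2}\cdots)\in W(m^s)$, and let $\ell_s(m;b)=b-w^s\cdot m$, so that $\ell_s(v_s)=0$. Write $v_s=x_s+b_0y_s$, where the integer vectors $x_s$ and $y_s$ are the images of $(m^0;0)$ and $(0;1)$ under the linear maps of the first $s$ steps. Put $q_s=\ell_s(y_s)$. Then $q_0=1$, and \eqref{dual} gives $q_s=(2+w^s_i)q_{s-1}$, where $i=\sigma_s$. Using $b_{s-1}=m^s_i+b_s=(e_i+w^s)\cdot m^s$ and $T_iw^s=w^{s-1}$, we obtain
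\[
b_sq_s-b_{s-1}q_{s-1}=q_s\,(b_s-w^{s-1}\cdot m^s).
\]
Since $k\ge2$, the vectors $m^{s-1}$ and $m^s$ are not proportional. So $w^{s-1}$ is not a maximizer for $m^s$, and the right side is positive. Thus $b_sq_s$ is strictly increasing.

If $\sigma$ were eventually periodic, then $w^N=w^{N'}$ for some $N<N'$, and hence $v_{N'}=\lambda v_N$ for some $\lambda>0$. Each step is an integer matrix of determinant one, so the coordinates of every $v_s$ generate the group $L$. Therefore $\lambda L=L$. In other words,
\[
\lambda=P+Qb_0,\qquad\lambda b_0=P'+Q'b_0
\]
for integers with $PQ'-QP'=\pm1$, and then $\lambda(Q'-Qb_0)=\pm1$. Comparing coefficients of $b_0$ in $v_{N'}=\lambda v_N$ gives
\[
y_{N'}=Qx_N+Q'y_N=Qv_N\pm y_N/\lambda.
\]
Apply $\ell_{N'}=\ell_N$. Since every $q_s$ is positive, we get $q_{N'}=q_N/\lambda$. So $b_{N'}q_{N'}=b_Nq_N$, a contradiction.
\end{proof}

\section*{Further directions}

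The Corner Theorem rules out the periodicity that makes $\rho_1$ a quadratic irrational. It does not show that the other thresholds are transcendental, or even that they are not quadratic.

\begin{problem*}
Is $\rho_2\approx2.459$ transcendental?
\end{problem*}

The coin game makes sense for any partially ordered deck, with a toss whenever the two cards are incomparable. We have treated disjoint unions of chains. Two other familiar cases are a deck with a trump suit, and a deck in which only cards of equal rank are incomparable. In both, a card that Alice surrenders can be harmless against two of her cards that are incomparable with each other, so our description by cuts does not apply.

\begin{problem*}
Find the threshold for a winning strategy in these two decks.
\end{problem*}

\end{document}
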